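# Individual Incentives for Sample Collection in Opinion Formation: From a √n to a Logarithmic Price of Anarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the members of a community each gather evidence about a new medicine and then settle their opinions by talking to one another. Can a rule that judges each person only by her own accuracy make everyone well informed, at nearly the cost of central planning? We study this question in the opinion formation model of Liu et al. (2025), who left incentives for sample collection open. Each of $n$ agents chooses how much data to collect. Initial opinions are independent and unbiased, and the agents then follow the opinion formation game. Influence factors are arbitrary and may be asymmetric.

We have two main results. First, we give a fine that depends only on an agent's initial loss, her final loss and one centrality score. For linear regression, every coarse correlated equilibrium meets the accuracy target in expectation and costs $O(\log n)$ times the planner's optimum. With unknown sample prices in $[1,H]$, the factor is $O(\log nH)$. With divisible samples and equal prices, a quota achieves $O(\log n)$ without money, whereas unregulated agents lose $\Theta(\sqrt n)$ in the worst case. On symmetric networks the designer needs to know nothing about the network except its size.

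Second, we prove matching lower bounds on asymmetric networks, for equal prices and small target error. They hold for every mechanism that judges an agent by the part of the network whose opinions reach her. Such mechanisms lose $\Omega(\log n)$ with the centrality scores and $\Omega(\sqrt n)$ without them.

## 1 Introduction

People form opinions from their own evidence and from what their neighbors believe. Liu, Rajaraman, Sundaram, Vullikanti, Wasim and Xu (2025) turned this into a question about sample complexity. Each agent fits a model to her data, and the models are then mixed by the game of Friedkin and Johnsen (1990) and Bindel, Kleinberg and Oren (2015). A designer distributes as few samples as possible so that every final model is accurate. Liu et al. show that the network can reduce the total by a factor as large as $n$.

Their designer knows every influence factor, solves a convex program, and dictates the result. In practice individuals decide how much to learn, and the designer knows neither their costs nor whom they trust. Liu et al. name individual incentives as an open direction, following Blum, Haghtalab, Phillips and Shao (2021). Blum et al. found that selfish sample collection can be very wasteful, and we will see that the same is true here.

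The difficulty is that a poorly informed agent harms everyone who hears her, directly or indirectly. The right price for this harm appears to depend on who those listeners are and how close each is to her accuracy target. We show that two numbers are enough, up to a logarithmic factor: the agent's total influence and *her own final loss*.

### 1.1 Problem formulation

There are $n\ge2$ agents $V=\{1,\dots,n\}$. Agent $i$ *listens to* agent $j\neq i$ with influence factor $v_{ij}\ge0$. Let $W_{ii}=1+\sum_jv_{ij}$ and $W_{ij}=-v_{ij}$, and write $A=W^{-1}=(a_{ij})$. The final opinions are $\theta_i^{eq}=\sum_ja_{ij}\bar\theta_j$, where $\bar\theta_j$ is the initial opinion of $j$. The **total influence** of $j$ is
$$\pi_j=\sum_i a_{ij}.$$
Up to scaling, this is the centrality of Friedkin (1991), and it is PageRank when $\sum_jv_{ij}$ is the same for all $i$. On a *symmetric* network, meaning $v_{ij}=v_{ji}$, every $\pi_j$ equals 1.

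Agent $j$ picks an option $s_j$ from a menu, pays a cost $c_j(s_j)\ge0$, and obtains $\bar\theta_j$. This is her only strategic choice before opinions are mixed. Her initial and final losses are
$$\ell_j=\mathbb E\|\bar\theta_j-\theta^*\|^2<\infty,\qquad L_j=\mathbb E\|\theta^{eq}_j-\theta^*\|^2 .$$
Here $\theta^*$ is the ground truth and the norm comes from an inner product. The prediction error of Liu et al. has this form.

**Assumption 1 (used throughout).** For each profile of options, the initial opinions are independent and have mean $\theta^*$.

The **total sample complexity** $TSC(\epsilon)$ is the infimum of $C=\sum_jc_j(s_j)$ over profiles with $L_i\le\epsilon$ for all $i$. Our main theorem allows arbitrary menus. We also use two special cases.

**Regression model.** Agent $j$ picks an integer $m_j\ge m_0$, where $m_0$ is a positive integer, and pays $p_j\in[1,H]$ per sample. Her learning curve $\ell_j(m)$ is nonincreasing and satisfies
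$$\sigma^2k/m\le \ell_j(m)\le\kappa\,\sigma^2k/m .$$
For least squares with $k$ centered Gaussian covariates and noise variance $\sigma^2$, we have $\ell_j(m)=\sigma^2k/(m-k-1)$, so $m_0=2k+2$ and $\kappa=2$ suffice. Mourtada (2022) treats more general covariates. We write $\widetilde M=\sigma^2k/\epsilon$ and regard $\kappa$ as a constant in asymptotic statements.

**Fractional model.** Agent $j$ picks a real $x_j>0$, pays $x_j$, and has $\ell_j=\epsilon/x_j$. The optimal cost is
$$OPT=\min\Big\{\sum_jx_j:\ \sum_j\frac{a_{ij}^2}{x_j}\le1\ \text{ for all } i\Big\}.\tag{1}$$
This is the program in Theorem 4 of Liu et al., in units of $k/\epsilon$. Cauchy–Schwarz gives $OPT\ge1$.

A mechanism is *accurate* if all its pure equilibria have $L_i\le\epsilon$ for every $i$. Its **price of anarchy** is the worst ratio of equilibrium cost to optimal cost.

### 1.2 Overview of results

Table 1 summarizes the results in the fractional model. An agent's *upstream network* consists of the agents whose opinions reach her. All proofs are in the appendices.

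| What the rule applied to an agent may use | Best worst-case price of anarchy |
|---|---|
| No rule is applied | $\Theta(\sqrt n)$ |
| Her upstream network and all sample sizes in it | $\Theta(\sqrt n)$ |
| Her own losses and her own total influence | $\Theta(\log n)$ |
| Her upstream network, with all sample sizes and total influences in it | $\Theta(\log n)$ |

*Table 1: Accurate mechanisms, with the worst case taken over all networks on $n$ agents, including asymmetric ones.*

**Unregulated sample collection.** In the fractional model, every network has exactly one stable equilibrium in the sense of Blum et al. It costs at most $\sqrt{n\cdot OPT}$. It can cost $\Omega(\sqrt n)\cdot OPT$ even on an undirected graph with unit influence factors (Theorem 4).

**Fines with logarithmic overhead.** Our main result fines agent $j$ in proportion to
$$\pi_j^2\;\ell_j\;\exp(\Lambda L_j/\epsilon).$$
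For arbitrary menus, we bound the cost of every coarse correlated equilibrium by that of a planner with target $\epsilon/(8\Lambda)$, plus a small additive term (Theorem 5). In the regression model, the target is met in expectation, and samples and fines together cost $O(\log nH)\cdot TSC(\epsilon)$ (Corollary 6). ***Thus individual accountability recovers the planner's savings, up to a logarithm, on every network.***

**Rules without money.** In the fractional model, the quota $x_j\ge\pi_jn^{L_j/\epsilon-1}$ has a unique equilibrium, which is accurate and costs at most $e(1+2\ln n)\,OPT$ (Theorem 8). In the regression model with unit prices, a stopping rule reaches an accurate allocation of cost $O(\log n)\cdot TSC(\epsilon)$ in $O(\log n)$ rounds (Theorem 9).

**Lower bounds.** Theorem 10 gives the lower bounds in the last three rows of Table 1. It also holds in the regression model for small $\epsilon$.

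### 1.3 Related Work and Comparisons

**Sample complexity of opinion formation.** Liu et al. (2025) compute a near-optimal allocation centrally from the matrix $A$, and their structural bounds use symmetry. Tian et al. (2026) improve collective accuracy by changing the agents' susceptibilities. We keep the network fixed and let the agents choose their data.

**Incentives in collaborative learning.** Blum et al. (2021) introduced stable equilibria and proved an $\Omega(\sqrt n)$ price of stability for linear and coverage utilities. Theorem 4 is a counterpart for opinion formation, with uniqueness and a matching upper bound. Karimireddy, Guo and Jordan (2022), Chen, Zhu and Kandasamy (2023), and Hakim, Papadimitriou and Yannakakis (2026) encourage contributions by controlling what data or model each agent receives. Our designer has no control over the flow of information.

**Externalities on networks.** Samples are a local public good (Bramoullé and Kranton 2007). Known remedies include message games with personalized prices (Sharma and Teneketzis 2012), polling agents who have linear-quadratic utilities (Zhang, Parasnis and Amin 2026), and collective liability (Segerson 1988). Collective liability would charge each agent for the losses of strangers, which she may be unable to observe. We ask what can be done without it. The question is in the spirit of coordination mechanisms (Christodoulou, Koutsoupias and Nanavati 2004) and network-agnostic tolls (Brown and Marden 2019).

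**Techniques.** Exponential prices, and lower bounds that truncate an instance, come from online algorithms (Awerbuch, Azar and Plotkin 1993). We pass from a deviation inequality to coarse correlated equilibria by the smoothness argument of Roughgarden (2015). Maximum principles, equilibrium measures and weak-type estimates are classical in potential theory; see Fuglede (1960) and Quinn and Verbitsky (2018). Chen (2004) and Dellacherie, Martínez and San Martín (2009) showed that entrywise powers preserve inverse M-matrices. Our contribution is to use this structure, through Theorem 3, to price an agent's harm to others by her own loss.

## 2 Losses in the Opinion Formation Game

Given the initial opinions, agent $i$ chooses $\theta_i$ to minimize $\|\theta_i-\bar\theta_i\|^2+\sum_jv_{ij}\|\theta_i-\theta_j\|^2$. The following facts appear in Liu et al. We record that they do not need symmetry.

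**Lemma 1 (Equilibrium opinions).** *The matrix $A$ is nonnegative, with positive diagonal and unit row sums. The unique equilibrium is $\theta_i^{eq}=\sum_ja_{ij}\bar\theta_j$, and $L_i=\sum_ja_{ij}^2\ell_j$.*

We rescale by total influence:
$$U_{ij}=(a_{ij}/\pi_j)^2\le1,\qquad \mu_j=\pi_j^2\ell_j,\qquad\text{so that}\quad L=U\mu .$$
We write $\mu(S)=\sum_{j\in S}\mu_j$, and $\mu(L>t)$ for $\mu(\{j:L_j>t\})$. This scaling is chosen so that both $U$ and its transpose obey a maximum principle.

**Lemma 2 (Maximum principle).** *Let $K\in\{U,U^\top\}$, and let $\mu\ge0$ be nonzero. Every $i$ that maximizes $(K\mu)_i$ has $\mu_i>0$. Moreover, in any profile, an agent $i$ with the largest final loss has $L_i\le a_{ii}\ell_i$.*

So the noise produced by a group is felt most strongly by a member of that group. The next theorem is our main tool. It compares an arbitrary profile with an accurate one, across the level sets of the first profile's losses.

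**Theorem 3 (Comparison of two profiles).** *Let $\mu,\nu\ge0$, let $L=U\mu$, and suppose that $U\nu\le\eta$ in every coordinate. For all $t\ge0$ and $u>0$,*
$$\nu(L>t+u)\le\frac\eta u\,\mu(L>t).\tag{2}$$
*Consequently, for every $\lambda>0$,*
$$\sum_j\nu_je^{\lambda L_j}\le e\eta\Big(n^2+\lambda\sum_j\mu_je^{\lambda L_j}\Big).\tag{3}$$

Think of $\mu$ as an equilibrium and $\nu$ as the planner's choice. A rule based on own loss pushes agents with large losses to buy more data. This would be wasteful if the planner could leave those agents much noisier. Inequality (2) limits how much noise any accurate profile can leave with them.

## 3 Sample Collection without Intervention

Following Blum et al. (2021), call an allocation *stable* if every agent meets the target and none could still meet it with a smaller sample. Let $\circ$ denote the entrywise product.

**Theorem 4 (Unregulated equilibrium).** *In the fractional model, every network has a unique stable allocation. It is given by $1/x_j=\big((A\circ A)^{-1}\mathbf 1\big)_j$ and satisfies*
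$$\sum_jx_j\le\sum_ja_{jj}\le\sqrt{n\cdot OPT}\le\sqrt n\cdot OPT.$$
*On the complete bipartite graph $K_{d,d^2}$ with $d\ge2$ and unit influence factors, it costs at least $d/21$, while $OPT\le3$.*

This allocation is the one behind the upper bound in Theorem 7 of Liu et al. Their bound is therefore the cost of selfish behavior. Although it is close to optimal in many of their experiments, it can be off by a factor $\Omega(\sqrt n)$.

In the example, the $d$ hubs cut their samples until their loss is exactly $\epsilon$. The other agents nearly copy the hubs, so they are left with only $O(\epsilon/d)$ of room for their own noise. Each must then collect $\Omega(d)$ times more data than a planner would give her.

## 4 Individual Incentives with Logarithmic Overhead

### 4.1 Fines

The designer announces $\beta>0$ and $\Lambda\ge1$, and charges agent $j$
$$T_j=\beta\,\frac{\pi_j^2}{n^2}\,\frac{\ell_j}{\epsilon}\,\exp\!\Big(\frac{\Lambda L_j}{\epsilon}\Big).\tag{4}$$
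Agent $j$ minimizes $c_j+T_j$. Let $T=\sum_jT_j$. A *coarse correlated equilibrium* is a distribution over profiles, with finite expected payments, under which no agent gains by switching to a fixed option. Pure and mixed Nash equilibria are special cases. Below, $\mathbb E$ refers to this distribution; the losses are already expectations over the data.

**Theorem 5 (Fines for arbitrary networks and menus).** *Let $C^*=TSC\big(\epsilon/(8\Lambda)\big)$. Under the fines (4), every coarse correlated equilibrium satisfies*
$$\mathbb E\big[C+\tfrac12T\big]\le C^*+\tfrac12\beta .$$
*If in addition $\Lambda\ge2\ln\!\big(2n^2(1+2C^*/\beta)\big)$, then $\mathbb E\big[\max_iL_i\big]\le\epsilon$.*

The menus may be discrete, nonconvex and different for each agent. The designer needs only a crude bound on $C^*/\beta$, since it appears inside a logarithm. The proof also covers repeated play: if the agents' average regrets sum to at most $r$, both conclusions hold for the empirical distribution with $C^*+r$ in place of $C^*$.

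For regression, a tighter target costs only proportionally more samples.

**Corollary 6 (Regression with unknown prices).** *In the regression model, take $\beta=\max\{m_0,\widetilde M\}$ and $\Lambda=4\ln(148\kappa^2n^3H)$. On every network a mixed Nash equilibrium exists, and every coarse correlated equilibrium satisfies*
$$\mathbb E\big[\max_iL_i\big]\le\epsilon,\qquad \mathbb E[C+T]\le19\kappa\Lambda\cdot TSC(\epsilon).$$

The benchmark here is a planner who knows the network, all prices and all learning curves.

The fine (4) is written in terms of expected losses, as are the constraints of Liu et al. and Blum et al. With Gaussian errors, one audit of the realized opinions is enough.

**Corollary 7 (Fines on realized errors).** *Suppose that the initial opinions are scalar and Gaussian, and that $\theta^*$ is revealed afterwards. Charge agent $j$*
$$\beta\,\frac{\pi_j^2}{n^2}\,\frac{(\bar\theta_j-\theta^*)^2}{\epsilon}\,\cosh\!\Big(\sqrt{2\Lambda/\epsilon}\;(\theta_j^{eq}-\theta^*)\Big).$$
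*If agents minimize expected payments, Theorem 5 holds with $T$ the expected total of these fines.*

### 4.2 Quotas

Money is unnecessary when all agents pay the same price. In the fractional model, impose the quota
$$x_j\ge\pi_j\,n^{L_j/\epsilon-1}.\tag{5}$$
Equivalently, $L_j\le\epsilon\,(1+\log_n(x_j/\pi_j))$. The less an agent contributes relative to her influence, the more accurate she must be. In an equilibrium, each agent takes the smallest sample that meets her quota.

**Theorem 8 (Quotas).** *In the fractional model, the quota (5) has a unique equilibrium on every network. It satisfies $L_i\le\epsilon$ for all $i$, and*
$$\sum_jx_j\le e\,(1+2\ln n)\,OPT .$$

A similar standard can be applied while the data are being collected. Consider the regression model, and let $R=1+\lceil\log_2n\rceil$. All agents start active. In round $t=1,\dots,R$:

1. Each active agent $j$ increases her sample size to $\max\{m_0,\lceil\kappa\widetilde M R\,2^{t-1}\pi_j/n\rceil\}$.
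2. Each active agent whose expected loss satisfies $L_j\le t\epsilon/R$ stops for good.

**Theorem 9 (A stopping rule).** *In the regression model with unit prices, on every network, all agents stop within $R$ rounds. The final allocation has $L_i\le\epsilon$ for all $i$ and uses at most $(1+16\kappa R)\,TSC(\epsilon)$ samples.*

On a symmetric network this rule needs no central computation. Apart from public parameters, an agent uses only her own loss.

## 5 Lower Bounds and the Role of Total Influence

The *upstream network* of $j$ is the labeled, weighted subnetwork on $\{i:a_{ji}>0\}$. These are the agents reachable from $j$ along listening edges, including $j$ herself. Nothing outside it affects her opinion.

Call a mechanism *upstream-local* if each agent's set of best responses is nonempty and depends only on public parameters, her identity, her upstream network, and the sample sizes and total influences in that network. Call it *influence-blind* if it also ignores the total influences. The fines (4) and the quota (5) are upstream-local, and use much less than the definition allows.

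**Theorem 10 (Lower bounds).** *In the fractional model, over acyclic networks on $n$ agents:*

1. *every accurate influence-blind mechanism has price of anarchy $\Omega(\sqrt n)$;*
2. *every accurate upstream-local mechanism has price of anarchy $\Omega(\log n)$.*

*Both bounds count only the cost of samples. They also hold, divided by $2\kappa$, in the regression model with unit prices and $\widetilde M\ge nm_0$.*

The second bound matches Theorem 8, and Corollary 6 with $H=1$. The first is matched by the fine $L_j/\epsilon$. Under that fine $x_j=a_{jj}$ is a dominant strategy, the outcome is accurate by Lemma 2, and its cost is at most $\sqrt n\cdot OPT$ by Theorem 4.

## 6 Discussion and future work

Unregulated sample collection can lose a polynomial part of the savings that a network makes possible. A rule based on each agent's own losses and total influence recovers all but a logarithmic factor. For equal prices, no upstream-local rule has a better worst-case order.

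Several questions remain. The logarithmic lower bound uses asymmetric networks, and we do not know whether a rule based on own losses can achieve a constant factor on all symmetric networks. We assume that participation is mandatory and that agents do not distort their opinions to avoid fines. Finally, Assumption 1 excludes biased learners, whose errors need not average out.

# Appendices

## A Additional details on preliminaries

In all proofs we measure losses in units of $\epsilon$, so the target is 1. Inequalities between vectors are coordinatewise.

| Symbol | Meaning |
|---|---|
| $a_{ij}$ | Weight of $j$'s initial opinion in $i$'s final opinion |
| $\pi_j$, $\Pi$ | Total influence of $j$, and $\Pi=\operatorname{diag}(\pi)$; note that $\sum_j\pi_j=n$ |
| $\ell_j$, $L_j$ | Initial and final loss of $j$ |
| $U$, $\mu$ | $U_{ij}=(a_{ij}/\pi_j)^2$ and $\mu_j=\pi_j^2\ell_j$, so that $L=U\mu$ |
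| $\widetilde M$ | In the regression model, $\widetilde M/m\le\ell_j(m)\le\kappa\widetilde M/m$ |

In the regression model with unit prices,
$$\max\{nm_0,\ \widetilde M\cdot OPT\}\le TSC(\epsilon)\le nm_0+\kappa\widetilde M\cdot OPT.\tag{6}$$
Indeed, if $m$ meets the target, then $m/\widetilde M$ is feasible for (1). Conversely, if $x$ is feasible for (1), then $m_j=\max\{m_0,\lceil\kappa\widetilde Mx_j\rceil\}$ meets the target.

## B Missing proofs in Section 2

### B.1 Proof of Lemma 1

The first-order conditions read $W\theta=\bar\theta$. Write $W=D(I-P)$, where $D$ is the diagonal of $W$. The matrix $P$ is nonnegative with row sums below 1. Hence $A=\sum_{t\ge0}P^tD^{-1}$ is nonnegative with positive diagonal. From $W\mathbf 1=\mathbf 1$ we get $A\mathbf 1=\mathbf 1$, so $\theta_i^{eq}-\theta^*=\sum_ja_{ij}(\bar\theta_j-\theta^*)$. The cross terms in the expected squared norm vanish by Assumption 1. ∎

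### B.2 Proof of Lemma 2

Let $Z=\Pi W$ if $K=U$, and $Z=(\Pi W)^\top$ if $K=U^\top$. In both cases $K=Q\circ Q$ with $Q=Z^{-1}$, and the off-diagonal entries of $Z$ are nonpositive. The row sums $r_i$ of $Z$ are positive. They equal $\pi_i$ in the first case, and 1 in the second because $\pi^\top W=\mathbf 1^\top$.

Define $g_i=(Q_{ij}\sqrt{\mu_j})_{j\in V}\in\mathbb R^n$. Then $|g_i|^2=(K\mu)_i$ and $\sum_lZ_{il}g_l=\sqrt{\mu_i}\,\delta_i$, where $\delta_i$ is the $i$th unit vector. Let $i$ maximize $|g_i|$, so that $\langle g_l,g_i\rangle\le|g_i|^2$ for all $l$. Taking the inner product with $g_i$ gives
$$Q_{ii}\mu_i=\sum_lZ_{il}\langle g_l,g_i\rangle\ge r_i\,(K\mu)_i .$$
If $\mu\ne0$, the right side is positive because $K$ has positive diagonal. Hence $\mu_i>0$. For $K=U$ and $\mu_j=\pi_j^2\ell_j$, the inequality reads $a_{ii}\pi_i\ell_i\ge\pi_iL_i$. ∎

We will often use the following consequence. Let $t\ge0$, and let $\mu_S$ be $\mu$ with its coordinates outside $S$ set to zero.
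$$\text{If }U\mu\le t\text{ on }S,\text{ then }U\mu_S\le t\text{ on all of }V.\tag{7}$$

### B.3 Proof of Theorem 3

**Lemma 11.** *Let $K\in\{U,U^\top\}$ and $\emptyset\neq S\subseteq V$. There is $\gamma\ge0$, supported in $S$, with $K\gamma=1$ on $S$ and $K\gamma\le1$ on $V$.*

*Proof.* The map with coordinates $\gamma_i\mapsto\big(1-\sum_{j\in S\setminus\{i\}}K_{ij}\gamma_j\big)_+/K_{ii}$ is continuous and sends $\prod_{i\in S}[0,1/K_{ii}]$ into itself. By Brouwer's theorem it has a fixed point $\gamma$. This point has $(K\gamma)_i\ge1$ for all $i\in S$, with equality whenever $\gamma_i>0$. In particular $\gamma\ne0$, and Lemma 2 gives $K\gamma\le1$ on $V$. ∎

**Lemma 12.** *Let $\nu,\omega\ge0$ and $u>0$. If $U\nu\le\eta$ on $V$ and $U\omega\ge u$ on $S$, then $\nu(S)\le(\eta/u)\,\omega(V)$.*

*Proof.* We may assume $S\neq\emptyset$. Take $\gamma$ from Lemma 11 with $K=U^\top$. Then
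$$\nu(S)\le\gamma^\top U\nu\le\eta\,\gamma(V)\qquad\text{and}\qquad u\,\gamma(V)\le\gamma^\top U\omega\le\omega(V).\qquad∎$$

*Proof of Theorem 3.* Let $\omega=\mu_{\{L>t\}}$. By (7), $U(\mu-\omega)\le t$ on $V$. So $U\omega\ge u$ on $\{L>t+u\}$, and Lemma 12 gives (2).

For every $y\ge0$,
$$e^{\lambda y}\le e+e\int_0^\infty\lambda e^{\lambda t}\,\mathbf 1[y>t+1/\lambda]\,dt .$$
Put $y=L_j$, multiply by $\nu_j$, sum over $j$, and apply (2) with $u=1/\lambda$:
$$\sum_j\nu_je^{\lambda L_j}\le e\,\nu(V)+e\lambda\eta\int_0^\infty\lambda e^{\lambda t}\mu(L>t)\,dt\le e\,\nu(V)+e\lambda\eta\sum_j\mu_je^{\lambda L_j}.$$
Finally, $\sum_ia_{ij}/\pi_j=1$, so Cauchy–Schwarz gives $\sum_iU_{ij}\ge1/n$. Hence $\nu(V)\le n\,\mathbf 1^\top U\nu\le n^2\eta$, which proves (3). ∎

## C Missing proofs in Section 3

**Existence and uniqueness.** The loss $L_i$ is continuous and strictly decreasing in $x_i$. So $x$ is stable exactly when $U\mu=\mathbf 1$, where $\mu_j=\pi_j^2/x_j$. Lemma 11 with $S=V$ gives a nonnegative solution. For any nonnegative solution every agent is a maximizer, so the solution is strictly positive by Lemma 2.

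Suppose that $Uw=0$ for some $w\ne0$. Moving from $\mu$ along $w$ or $-w$ until a coordinate first vanishes gives a nonnegative solution with a zero entry, a contradiction. Thus $U$ and $A\circ A=U\Pi^2$ are invertible. This proves uniqueness and the formula.

**Upper bound.** Every agent has the largest loss, so Lemma 2 gives $1\le a_{jj}/x_j$. Any feasible $x^*$ has $x_j^*\ge a_{jj}^2$. By Cauchy–Schwarz, $\sum_ja_{jj}\le\sqrt{n\cdot OPT}$.

**Lower bound.** Let $N=d^2$ and $\Delta=1+d+N$. Call the $d$ agents on one side hubs and the other $N$ agents leaves. Write $\bar h,\bar f$ for the average initial opinions of the hubs and the leaves, and $h,f$ for their average final opinions. Averaging the equilibrium equations gives $(1+N)h=\bar h+Nf$ and $(1+d)f=\bar f+dh$. Hence
$$h=\frac{(1+d)\bar h+N\bar f}{\Delta},\qquad f=\frac{d\bar h+(1+N)\bar f}{\Delta}.$$
A hub $i$ has final opinion $h+(\bar\theta_i-\bar h)/(1+N)$. A leaf $i$ has final opinion $f+(\bar\theta_i-\bar f)/(1+d)$.

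Suppose that all hubs have initial loss $p$ and all leaves have initial loss $q$. The deviations from the averages are then uncorrelated with the averages, so
$$L_{\rm hub}=\frac{(1+d)^2p/d+Nq}{\Delta^2}+\frac{(1-1/d)\,p}{(1+N)^2},\qquad L_{\rm leaf}=\frac{dp+(1+N)^2q/N}{\Delta^2}+\frac{(1-1/N)\,q}{(1+d)^2}.$$
For $p=q=d^2$, each of the four fractions is at most 1. Thus $x_j=2/d^2$ is feasible, and $OPT\le2(d+d^2)/d^2\le3$.

By uniqueness, the stable allocation is constant on each side. From $L_{\rm leaf}=1$ we get $p\le\Delta^2/d$. From $L_{\rm leaf}=L_{\rm hub}$ and $\Delta\le2(1+N)$ we get
$$\frac{(1-1/N)\,q}{(1+d)^2}\le\frac{(2+1/d)\,p}{\Delta^2}+\frac{p}{(1+N)^2}\le\frac7d .$$
Since $d\ge2$, this gives $q\le21d$. The leaves alone cost $N/q\ge d/21$. ∎

## D Missing proofs in Section 4

### D.1 Proof of Theorem 5

We may assume $C^*<\infty$. Let $\eta=1/(8\Lambda)$. Fix a profile $s^*$ whose final losses are all at most $\eta$. Write $\ell_j^*$ for its initial losses and $\nu_j=\pi_j^2\ell_j^*$, so that $U\nu\le\eta$.

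Let $s$ be any profile, with associated vectors $\mu$ and $L$. Its total fine is $T(s)=\beta n^{-2}\sum_j\mu_je^{\Lambda L_j}$. If agent $j$ alone switches to $s_j^*$, her final loss becomes at most $L_j+a_{jj}^2\ell_j^*\le L_j+\eta$. By (3),
$$\sum_jT_j(s_j^*,s_{-j})\le\frac{e^{1/8}\beta}{n^2}\sum_j\nu_je^{\Lambda L_j}\le\frac{e^{9/8}}{8}\Big(\frac\beta\Lambda+T(s)\Big)\le\frac25\big(\beta+T(s)\big).\tag{8}$$
Sum the equilibrium conditions for the deviations $s_j^*$, and weaken $2/5$ to $1/2$:
$$\mathbb E[C+T]\le C(s^*)+\tfrac12\beta+\tfrac12\mathbb E[T].$$
Rearranging and taking the infimum over $s^*$ proves the first claim. If the regrets sum to at most $r$, then $r$ is added to the right side.

For accuracy, split $\mu$ according to whether $L_j\le1/2$. By (7) and $U_{ij}\le1$, every profile satisfies
$$\max_iL_i\le\frac12+\mu(L>\tfrac12)\le\frac12+\frac{n^2}{\beta}e^{-\Lambda/2}\,T .$$
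The first claim gives $\mathbb E[T]\le2C^*+\beta$. The condition on $\Lambda$ therefore gives $\mathbb E[\max_iL_i]\le1$. ∎

### D.2 Proof of Corollary 6

Prices are at least 1, so (6) and $OPT\ge1$ give $TSC(\epsilon)\ge\beta$. Giving $\lceil\kappa\beta\rceil$ samples to every agent meets the target, so $TSC(\epsilon)\le2\kappa nH\beta$.

Multiplying every sample size by $\lceil8\kappa\Lambda\rceil\le9\kappa\Lambda$ divides every loss by at least $8\Lambda$. Hence $C^*\le9\kappa\Lambda\,TSC(\epsilon)\le18\kappa^2\Lambda nH\beta$. Using $\Lambda\le2e^{\Lambda/4}$,
$$2n^2(1+2C^*/\beta)\le74\kappa^2n^3H\Lambda\le148\kappa^2n^3H\,e^{\Lambda/4}=e^{\Lambda/2}.$$
Theorem 5 now gives accuracy, and $\mathbb E[C+T]\le2C^*+\beta\le19\kappa\Lambda\,TSC(\epsilon)$.

All losses are at most $\kappa\widetilde M/m_0$, so the fines are bounded. Every sufficiently large sample size is therefore strictly dominated by $m_0$. A mixed Nash equilibrium of the remaining finite game is an equilibrium of the whole game. ∎

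### D.3 Proof of Corollary 7

The errors $\xi=\bar\theta_j-\theta^*$ and $\zeta=\theta_j^{eq}-\theta^*$ are jointly Gaussian and centered, with variances $\ell_j$ and $L_j$ and covariance $a_{jj}\ell_j$. Differentiating their moment generating function twice gives
$$\mathbb E[\xi^2\cosh(b\zeta)]=(\ell_j+b^2a_{jj}^2\ell_j^2)\,e^{b^2L_j/2}.$$
With $b^2=2\Lambda$, the expected fine is $T'_j=(1+2\Lambda a_{jj}^2\ell_j)\,T_j\ge T_j$.

At the deviation $s_j^*$, the extra factor is at most $1+2\Lambda\eta=5/4$. So (8) gives $\sum_jT_j'(s_j^*,s_{-j})\le\frac12(\beta+T'(s))$. The rest of Appendix D.1 applies to $T'$, because $T\le T'$. ∎

### D.4 Proof of Theorem 8

A nonsingular M-matrix is an invertible matrix with nonpositive off-diagonal entries and a nonnegative inverse. We use one published result (Chen 2004; see also Dellacherie, Martínez and San Martín 2009): *if $Q$ is the inverse of a nonsingular M-matrix, then so is $Q\circ Q$.*

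**Lemma 13.** *The matrix $U+U^\top$ is positive semidefinite.*

*Proof.* Apply this result to $Q=(\Pi W)^{-1}$. It shows that $B=U^{-1}$ has nonpositive off-diagonal entries. Lemma 11 with $S=V$ gives $B\mathbf 1\ge0$ and $B^\top\mathbf 1\ge0$. Hence $B+B^\top$ is symmetric and diagonally dominant with nonnegative diagonal, and so is positive semidefinite. Finally, $U+U^\top=U^\top(B+B^\top)U$. ∎

*Proof of Theorem 8.* **Existence.** Let $z_j=\sum_{l\ne j}a_{jl}^2/x_l$. The best response of $j$ is the unique positive root $x_j$ of
$$x_j=\pi_j\,n^{z_j+a_{jj}^2/x_j-1}.$$
The root is at least $\pi_j/n$, and it is continuous and increasing in $z_j$. So the best-response map $\Phi$ is continuous and sends the box $\{x:\pi/n\le x\le\Phi(\pi/n)\}$ into itself. Brouwer's theorem gives an equilibrium. At any equilibrium,
$$x_j=\pi_jn^{L_j-1},\qquad\mu_j=\pi_j^2/x_j=\pi_jn^{1-L_j}.\tag{9}$$

**Uniqueness.** In (9), $\mu_j$ is a strictly decreasing function of $L_j$. Two distinct equilibria would therefore have $(\mu-\mu')^\top U(\mu-\mu')=\sum_j(\mu_j-\mu'_j)(L_j-L_j')<0$. This contradicts Lemma 13.

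**Accuracy.** Let $i$ have the largest loss. By Lemma 2, $L_i\le a_{ii}/x_i\le\pi_i/x_i=n^{1-L_i}$. This is impossible if $L_i>1$.

**Cost.** Let $X=\sum_jx_j$. Since $x$ is feasible, $X\ge1$. Let $x^*$ be optimal for (1). Apply (3) with $\nu_j=\pi_j^2/x_j^*$, $\eta=1$ and $\lambda=2\ln n$. By (9), $e^{\lambda L_j}=n^2x_j^2/\pi_j^2$. After division by $n^2$, the inequality becomes
$$\sum_j\frac{x_j^2}{x_j^*}\le e\,(1+2X\ln n)\le e\,(1+2\ln n)\,X .$$
By Cauchy–Schwarz, the left side is at least $X^2/OPT$. ∎

### D.5 Proof of Theorem 9

Define
$$\rho_i=(U\pi)_i=\sum_j\frac{a_{ij}^2}{\pi_j},\qquad F=\sum_i\pi_i\rho_i=\pi^\top U\pi .$$
We have $\rho_i\le1$ because $a_{ij}\le\pi_j$, and $\rho_i\ge1/n$ by Cauchy–Schwarz.

**Lemma 14.** *On every network, $F\le8\,OPT$.*

*Proof.* Let $x^*$ be optimal and $\nu_j=\pi_j^2/x_j^*$, so that $U\nu\le1$. Put $J=\sum_j\nu_j\rho_j^2$, $\omega_j=\nu_j\rho_j$ and $\phi=U\omega$. We first bound $\phi$ by the truncation argument of Marcinkiewicz interpolation.

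For $t>0$, let $\omega^t_j=\nu_j(\rho_j-t)_+$. Since $\omega\le t\nu+\omega^t$, we have $U\omega^t\ge t$ on $\{\phi>2t\}$. Lemma 12 gives $\nu(\phi>2t)\le\omega^t(V)/t$. Therefore
$$\sum_j\nu_j\phi_j^2=\int_0^\infty8t\,\nu(\phi>2t)\,dt\le8\int_0^\infty\sum_j\nu_j(\rho_j-t)_+\,dt=4J .$$
By Cauchy–Schwarz, $\omega^\top U\omega=\sum_j\nu_j\rho_j\phi_j\le2J$.

By Lemma 13, Cauchy–Schwarz also holds for the form $U+U^\top$. All entries involved are nonnegative, so
$$J=\omega^\top U\pi\le\omega^\top(U+U^\top)\pi\le\sqrt{2\,\omega^\top U\omega\cdot2F}\le\sqrt{8JF}.$$
Thus $J\le8F$. A final application of Cauchy–Schwarz gives $F^2\le\big(\sum_jx_j^*\big)J\le8F\cdot OPT$. ∎

*Proof of Theorem 9.* Let $y_t=R\,2^{t-1}/n$. In round $t$, an active agent $j$ has $\ell_j\le1/(\pi_jy_t)$. The active agents therefore contribute at most $\rho_i/y_t$ to $L_i$.

Losses never increase, so every agent who stopped before round $t$ has loss at most $(t-1)/R$. By (7), these agents together contribute at most $(t-1)/R$ to the loss of any agent. Hence in round $t$,
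$$L_i\le\frac{t-1}{R}+\frac{\rho_i}{y_t}.$$

Agent $i$ thus stops no later than the first round with $y_t\ge R\rho_i$. Such a round exists because $y_R\ge R$. In that round $y_t\le2R\rho_i$, because $y_1=R/n\le R\rho_i$. Every agent ends with loss at most 1. The total number of samples is at most
$$nm_0+2\kappa\widetilde MRF\le nm_0+16\kappa R\,\widetilde M\cdot OPT\le(1+16\kappa R)\,TSC(\epsilon),$$
by Lemma 14 and (6). ∎

## E Missing proofs in Section 5

Fix a rule that selects one element from each nonempty set of best responses. On an acyclic network, let each agent respond after everyone she listens to has done so. The result is a pure equilibrium, which we call *canonical*. By induction, the canonical choice of $j$ depends only on her labeled upstream network and the total influences in it. For an influence-blind mechanism, it depends on the upstream network alone. If the mechanism is accurate, the canonical equilibrium is feasible for (1).

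Both constructions use a root who listens to nobody, and chains of agents who each listen only to their predecessor, with weight $d$. Put $\tau=1/(d+1)$. Let $j$ be a non-root chain agent, and let $i$ be $r\le d$ steps further down the chain. Then
$$a_{ij}=\tau(1-\tau)^r\in[\tau/e,\ \tau].\tag{10}$$
We assume that $n$ is sufficiently large.

### E.1 Proof of Theorem 10, part 1

Let $d=\lfloor\sqrt n\rfloor$. We build a path $j_0,\dots,j_d$, starting from any root $j_0$. Given $j_0,\dots,j_{l-1}$, consider for each unused agent the canonical choice she would make if she listened only to $j_{l-1}$, with weight $d$. Let $j_l$ be an agent for whom this choice is smallest, and call the value $w_l$.

In the network formed by this path and isolated agents, $j_d$ meets the target. By (10), $\sum_{l=1}^d\tau^2/(e^2w_l)\le1$. So some $h\in\{1,\dots,d\}$ has $w_h\ge d\tau^2/e^2$.

Now keep $j_0,\dots,j_{h-1}$, and let each of the other $n-h\ge n/2$ agents listen only to $j_{h-1}$, with weight $d$. Each of them chooses at least $w_h$. Since $n\tau^2\ge1/4$, the canonical equilibrium costs at least $d/(8e^2)$.

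A planner can give 3 to the root, $3d\tau^2$ to each of $j_1,\dots,j_{h-1}$, and $3\tau^2$ to every other agent. Each of these three groups contributes at most $1/3$ to any loss. The cost is at most $3+3d^2\tau^2+3n\tau^2\le9$. The ratio is therefore at least $d/(72e^2)$. ∎

### E.2 Proof of Theorem 10, part 2

**A tree with an expensive level.** Let $d=\lfloor\log_2n\rfloor-1$. Take a complete binary tree with levels $V_0,\dots,V_d$, in which each non-root agent listens to her parent with weight $d$. It has at most $n-1$ agents. One further agent $z$ listens to nobody. All remaining agents listen only to $z$, with weight $n$.

Let $x$ be the canonical equilibrium, and let $X_l=\sum_{j\in V_l}x_j$. Average the constraints of the leaves, and use (10) and Cauchy–Schwarz:
$$1\ge\frac{\tau^2}{e^2}\sum_{l=1}^d2^{-l}\sum_{j\in V_l}\frac1{x_j}\ge\frac{\tau^2}{e^2}\sum_{l=1}^d\frac{2^l}{X_l}.$$
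At least $d/2$ levels lie in $[d/2,d]$. So one of them, say $h$, has
$$X_h\ge\frac{d\,\tau^22^h}{2e^2}.\tag{11}$$

**Rewiring below that level.** If $h=d$, change nothing. Otherwise, for $j\in V_h$ let $D_j$ be her set of proper descendants, and put
$$q=\frac1{|D_j|}\sum_{i\in D_j}(1-\tau)^{\operatorname{dist}(i,j)}\le\frac d{d+1}\le\frac n{n+1}.$$
Replace the edge of each $i\in D_j$ by an edge to $j$ of weight $q(n+1)$ and an edge to $z$ of weight $n-q(n+1)\ge0$. The network is still acyclic.

Let $u$ be an agent at level at most $h$. Her upstream network has not changed, and neither has her row of $A$. In both networks, $\sum_{i\in D_j}a_{iu}=q\,|D_j|\,a_{ju}$ for each $j\in V_h$, and agents outside the tree put no weight on $u$. Hence $\pi_u$ has not changed. The canonical choices on levels $0,\dots,h$ are therefore the same as before, and (11) still holds.

**The optimum after rewiring.** Call an agent a *follower* if she is neither $z$ nor on levels $0,\dots,h$. Nobody listens to a follower, and her self-weight is $1/(n+1)$. Consider the allocation that gives

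- 4 to the root and 4 to $z$;
- $12\tau^2(3/2)^{h-l}$ to each agent in $V_l$, for $1\le l\le h$;
- $4/n^2$ to each follower.

Any agent hears at most one agent from each of the levels $1,\dots,h$, and puts weight at most $\tau$ on her. These levels thus contribute at most $\frac1{12}\sum_{r\ge0}(2/3)^r=1/4$ to any loss. The root, the agent $z$, and a follower's own noise each contribute at most $1/4$. The allocation is feasible, so
$$OPT\le9+12\tau^22^h\sum_{r\ge0}(3/4)^r=9+48\tau^22^h .$$
Since $h\ge d/2$, we have $\tau^22^h\ge9$ for large $n$. By (11), the ratio is at least $d/(98e^2)=\Omega(\log n)$. ∎

### E.3 The regression model

Put $x_j=m_j/\widetilde M$. An equilibrium that meets the target gives a feasible point of (1), so both arguments above bound $\sum_jx_j/OPT$ from below as before. If $\widetilde M\ge nm_0$, then (6) gives $TSC(\epsilon)\le2\kappa\widetilde M\cdot OPT$. Therefore
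$$\frac{\sum_jm_j}{TSC(\epsilon)}\ge\frac1{2\kappa}\cdot\frac{\sum_jx_j}{OPT}.\qquad∎$$
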